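# How many bandwidths does a jackknifed density estimator need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized jackknife combines kernel density estimators that share one kernel and use $m$ different bandwidths. We measure it by the worst ratio, over all square integrable densities on the line, of its exact mean integrated squared error to that of the best kernel with a monotone Fourier transform. The weights and bandwidths are nonrandom, but may depend on the density and on the sample size $n$. We determine the order of the number of bandwidths needed to bring this ratio down to $1+\varepsilon$. For fixed $\varepsilon\in(0,1]$ and large $n$, every symmetric square integrable kernel needs at least a constant times $\varepsilon^{-1/2}$. This order is attained, for all $n$, by the sinc kernel and by the Fejér probability density. For large $n$ the normal kernel needs a number of order $\varepsilon^{-1}\log n$. Our method also removes a logarithm from the lower bound for $L^2$ approximation of univariate periodic Sobolev functions by translates of an arbitrary function.

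**Key words:** generalized jackknife, optimal kernel, exact mean integrated squared error, monotone oracle

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f\in L^2(\mathbb R)$. By a kernel we mean any even real function $K\in L^2(\mathbb R)$. Let $\hat f_{n,h}(x)=(nh)^{-1}\sum_i K((x-X_i)/h)$. The generalized jackknife with different bandwidths [18, 9] is

$$\tilde f_n=\sum_{j=1}^m a_j\hat f_{n,h_j},\qquad a_j\in\mathbb R,\quad h_j>0. \tag{1}$$

Sakhanenko [17] studies $m=2$, with $h_2=rh_1$ and weights that cancel the leading bias, and asks for the best $r$ and the best $K$. She also observes that a fourth order kernel can be jackknifed again to get a better rate. An asymptotic criterion tied to one order therefore cannot tell where the search should stop. We ask instead how close (1) can come to optimal smoothing with $m$ bandwidths, and which kernels get there fastest.

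We work with the exact mean integrated squared error (MISE). Call the Fourier transform of a kernel, restricted to $t>0$, its *filter*. If $K$ has filter $\kappa$, then the filters of the estimators (1) form the set

$$\mathcal F_m(K)=\Big\{\sum_{j=1}^m a_j\kappa(h_j\,\cdot):\ a_j\in\mathbb R,\ h_j>0\Big\}.$$

Let $\varphi$ be the characteristic function of $f$ and put $q=|\varphi|^2$. By Parseval's identity, the estimator with filter $\lambda$ satisfies

$$\pi n\,\mathrm{MISE}=\mathcal R(\lambda):=\int_0^\infty\{nq(1-\lambda)^2+(1-q)\lambda^2\}\,dt .$$

Our benchmark is the *monotone oracle* of [15, 4]. Its risk $\mathcal R^*$ is the infimum of $\mathcal R$ over all nonincreasing filters with values in $[0,1]$. These include the filters of the Gaussian-based kernels of every order and of the Pinsker, trapezoidal and sinc kernels, at every bandwidth. When $q$ is nonincreasing, as for the normal, Laplace and Student densities, $\mathcal R^*$ is the Watson–Leadbetter minimum [19] over all kernels. Define

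$$\rho_{m,n}(K)=\sup_f\ \inf_{\lambda\in\mathcal F_m(K)}\frac{\mathcal R(\lambda)}{\mathcal R^*},\qquad m_n(\varepsilon;K)=\min\{m:\rho_{m,n}(K)\le1+\varepsilon\},$$

where the supremum is over all square integrable densities. Thus the kernel is chosen first, and all $2m$ tuning parameters are then chosen optimally for $f$.

Several earlier results bear on these quantities. The sinc kernel and other flat-top kernels adapt their rate to the smoothness of $f$ [5, 13, 2]. A sharp spectral cutoff is within a constant factor of any monotone filter, and [10] gives a recent version of this for linear regression. Hansen [8] selects the kernel order by numerical minimax regret over normal mixtures. Aggregation and averaging over bandwidths are studied in [16, 3]. The monotone oracle is attained asymptotically in [15] by piecewise constant filters whose number of pieces grows with $n$, and in [4] by cross-validation over monotone filters. We know of no earlier lower bound on the number of bandwidths that covers all kernels.

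The difficulty with such a bound is that the weights are unrestricted. Nearly equal bandwidths with large weights of opposite signs are exactly what makes the jackknife work, and they rule out a direct covering argument. Table 1 summarizes our answer.

| Kernel | Filter | $m_n(\varepsilon;K)$ | Range of $n$ |
|---|---|---|---|
| any $K$ | arbitrary | at least $c\,\varepsilon^{-1/2}$ | large $n$ |
| sinc, $S(x)=\sin x/(\pi x)$ | $I(t<1)$ | at most $2\varepsilon^{-1/2}$ | all $n$ |
| Fejér, $F(x)=(1-\cos x)/(\pi x^2)$ | $(1-t)_+$ | at most $4\varepsilon^{-1/2}$ | all $n$ |
| standard normal, $G$ | $e^{-t^2/2}$ | of order $\varepsilon^{-1}\log n$ | large $n$ |

Table 1: Bandwidths needed for a worst-case ratio $1+\varepsilon$, with $\varepsilon\in(0,1]$ fixed.

Section 2 states the results, section 3 discusses them, and section 4 contains the proofs.

## 2 Main results

Put $A(\tau)=n\int_\tau^\infty q$ and $B(\tau)=\int_0^\tau(1-q)$. Up to the factor $\pi n$, these are the integrated squared bias and variance of the sinc estimator with bandwidth $1/\tau$. For $0<u<1$ let

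$$\psi(u)=\min_{\tau\ge0}\{(1-u)A(\tau)+uB(\tau)\},$$

and let $\tau_u$ be a minimizer. The first statement describes the oracle in these terms.

**Proposition 1** *Let $f\in L^2$ be a density and $n\ge1$.*

*(a) The function $u\mapsto\tau_u$ is nonincreasing. The filter $\lambda^*(t)=\int_0^1I(t<\tau_u)\,du$ attains $\mathcal R^*$, and $\mathcal R^*=2\int_0^1\psi$.*

*(b) We have $\int_0^\infty q\le18\mathcal R^*$ and $\int_0^\infty\lambda^*\le19\mathcal R^*$.*

Our main result limits what any choice of kernel can achieve.

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. For every $m\ge1$ there is $n_0(m)$ such that, for all $n\ge n_0(m)$ and all kernels $K$,*

$$\rho_{m,n}(K)\ge1+\frac{c_0}{m^2}.$$

The kernel may depend on $m$ and $n$. It may be unbounded or change sign, and it need not have any moments. The order $m^{-2}$ is attained, even by a probability density.

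**Theorem 2** *(a) For all $m,n\ge1$,*

$$\rho_{2m,n}(F)\le\rho_{m,n}(S)\le\sec^2\frac{\pi}{2m+2}.$$

*With $\delta=\pi/(2m+2)$, the last bound is achieved by the weights $a_j=\tan\delta\,\sin(2j\delta)$ and the bandwidths $h_j=1/\tau_{u_j}$, where $u_j=\sin^2(j\delta)$. Terms with $\tau_{u_j}=0$ are omitted.*

*(b) As $m\to\infty$,*

$$\sup_n\rho_{m,n}(S)=1+\frac{\pi^2+o(1)}{12m^2}.$$

For example, take the two sinc estimators whose bandwidths minimize $3A+B$ and $A+3B$. Their plain average is within a factor $4/3$ of the monotone oracle, for every square integrable density and every $n$. With three bandwidths the factor is below $1.18$, and with five it is below $1.08$.

**Corollary 1** *Let $0<\varepsilon\le1$. For all $n$ we have $m_n(\varepsilon;S)\le2\varepsilon^{-1/2}$ and $m_n(\varepsilon;F)\le4\varepsilon^{-1/2}$. For $n$ large enough, depending only on $\varepsilon$, every kernel has $m_n(\varepsilon;K)\ge(c_0/\varepsilon)^{1/2}$.*

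The normal kernel is far from optimal in this sense.

**Theorem 3** *There are absolute constants $c_1,c_2>0$ such that, for every $\varepsilon\in(0,1]$ and all $n\ge n_1(\varepsilon)$,*

$$c_1\frac{\log n}{\varepsilon}\le m_n(\varepsilon;G)\le c_2\frac{\log n}{\varepsilon}.$$

All our lower bounds are proved with densities whose characteristic functions are positive and decreasing. They therefore also hold on this smaller class, where the benchmark is the best of all kernel estimators.

Theorem 1 rests on the following fact about exponential sums.

**Proposition 2** *Let $M\ge1$, $N=64M$, and*

$$Y=\Big\{\Big(\sum_{j=1}^Mc_jz_j^l\Big)_{l=0}^{N-1}:\ c_j,z_j\in\mathbb C\Big\}\subset\mathbb C^N .$$

*Let $Z=(Z_0,\dots,Z_{N-1})$ have independent coordinates, uniform on the $(N+1)$th roots of unity. Then $E\,\mathrm{dist}(Z,DY)^2\ge N/3$ for every complex $N\times N$ matrix $D$.*

The closest earlier argument is due to Maiorov [11] and is used by Dũng and Micchelli [6] for approximation by translates of an arbitrary function. It also passes to Fourier coefficients, but its estimate for polynomial manifolds needs $N$ of order $M\log M$. For univariate periodic Sobolev functions of smoothness $r>1/2$, it leaves a gap in [6] between the lower bound $(m\log m)^{-r}$ and the upper bound $m^{-r}$. Proposition 2 closes this gap.

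**Corollary 2** *Let $r>0$, $m\ge1$, and let $k$ be a square integrable function on the circle with normalized measure. There is a real trigonometric polynomial $p$ with mean zero and $\sum_l|l|^{2r}|\hat p(l)|^2\le1$ whose $L^2$ distance from every linear combination of $m$ translates of $k$ is at least $(64m)^{-r}/\sqrt6$.*

## 3 Conclusion and discussion

For the worst-case exact MISE, the search for an optimal kernel has an answer up to a constant factor in the number of bandwidths. The Fejér density is optimal in this sense among all kernels, signed or not. No fixed number of bandwidths gives full efficiency with any kernel, but with a good kernel the loss decreases quadratically in $m$, uniformly in the density and the sample size.

The choice of kernel matters much more here than classical efficiency tables suggest. At large sample sizes the normal kernel needs more bandwidths than the Fejér kernel by a factor of order $\varepsilon^{-1/2}\log n$.

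Our results concern nonrandom tuning parameters chosen with knowledge of $f$, and the unfavorable densities depend on $n$. We do not analyze data-driven selection. The proof gives only $c_0=10^{-10}$, and we do not know the best constant over all kernels. The exact order of $m_n(\varepsilon;K)$ for compactly supported kernels, such as Epanechnikov's, is also left open.

## 4 Proofs

Below, $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change from line to line.

### 4.1 Proof of Proposition 1

(a) Minimizers exist because $A$ and $B$ are continuous and $B(\tau)\to\infty$. Suppose $u<v$ and $\tau_u<\tau_v$. Since $B$ is strictly increasing, optimality at $u$ and at $v$ gives

$$\frac v{1-v}\le\frac{A(\tau_u)-A(\tau_v)}{B(\tau_v)-B(\tau_u)}\le\frac u{1-u},$$

which is impossible.

Every monotone filter can be written almost everywhere as $\lambda(t)=\int_0^1I(t<t_u)\,du$ with $t_u$ nonincreasing. Then $\lambda^2=\int_0^12uI(t<t_u)\,du$ and $(1-\lambda)^2=\int_0^12(1-u)I(t\ge t_u)\,du$. Hence

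$$\mathcal R(\lambda)=2\int_0^1\{(1-u)A(t_u)+uB(t_u)\}\,du. \tag{2}$$

The choice $t_u=\tau_u$ minimizes this. It gives a square integrable filter, because $\int\lambda^{*2}\le\mathcal R(\lambda^*)+\int q<\infty$.

(b) Pointwise minimization gives

$$\mathcal R^*\ge\int\frac{nq(1-q)}{1-q+nq}\ge\int q(1-q).$$

Since $q$ is a real characteristic function, $1-q(2t)\le4(1-q(t))$. Let $E=\{t>0:q(t)\ge7/8\}$. The set $2E\setminus E$ has measure at least $|E|$, and on it $1/2\le q<7/8$, so $q(1-q)\ge7/64$. Thus $|E|\le(64/7)\mathcal R^*$. Outside $E$ we have $q\le8q(1-q)$. Together these give $\int q\le18\mathcal R^*$.

The function $\psi$ is bounded, nonnegative and concave. Its supporting line at $u$ shows that $B(\tau_u)=\psi(u)+(1-u)\psi'(u)$ for almost all $u$. Integration by parts gives

$$\int(1-q)\lambda^*=\int_0^1B(\tau_u)\,du\le2\int_0^1\psi=\mathcal R^*.$$

Adding $\int q\lambda^*\le\int q$ completes the proof.

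### 4.2 Test densities

For a function $s\ge0$ on $[0,\infty)$ put

$$Q(\lambda,s)=\int_0^\infty\{s(1-\lambda)^2+\lambda^2\}\,dt,\qquad Q^*(s)=\int_0^\infty\frac s{1+s}\,dt.$$

With $w=s/(1+s)$, completing the square gives

$$Q(\lambda,s)=Q^*(s)+\int_0^\infty\frac{(\lambda-w)^2}{1-w}\,dt. \tag{3}$$

**Lemma 1** *Let $s\ge0$ be bounded and nonincreasing with bounded support, and let $\alpha>0$. For all $n$ beyond a threshold depending only on $s$ and $\alpha$, the following holds. If $\rho_{m,n}(K)\le2$ and $\sigma\in\{1,\sqrt n\}$, then some $\lambda\in\mathcal F_m(K)$ satisfies*

$$Q(\lambda,\sigma s)\le\rho_{m,n}(K)\,Q^*(\sigma s)+\alpha.$$

*Proof.* Let $\beta=\alpha/4$. Let $g(t)$ be the average of $\sqrt{s((|t|-y)_+)}$ over $y$, with respect to a smooth probability density supported in $[\beta/2,\beta]$. Then $g$ is even, smooth, compactly supported and nonincreasing on $[0,\infty)$. There $s(t)\le g^2(t)\le s((t-\beta)_+)$, so $Q^*(\sigma g^2)\le Q^*(\sigma s)+\beta$. Both of these integrals are bounded independently of $\sigma$.

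Put $T=n^{1/8}$, $p=(\sigma/n)^{1/2}\le n^{-1/4}$, and

$$\varphi(t)=(1-pg(0))e^{-|t|}+p\,g(t/T).$$

The inverse Fourier transform of the second term is $O(pT)/(1+x^2)$, and $pT\to0$. That of the first is a multiple of the Cauchy density. So for large $n$, $\varphi$ is the characteristic function of a square integrable density. It is positive and decreasing on $[0,\infty)$.

The pointwise optimal filter $nq/(1-q+nq)$ is therefore monotone, and $\mathcal R^*\le\int nq/(1+nq)$. The function $x/\sqrt{1+x^2}$ is increasing and subadditive on $[0,\infty)$. Minkowski's inequality thus gives

$$\sqrt{\mathcal R^*}\le\sqrt{TQ^*(\sigma g^2)}+\sqrt{\tfrac12\log(1+n)}.$$

Hence $\mathcal R^*\le T\{Q^*(\sigma g^2)+o(1)\}$.

Let $t_n=\frac18\log n$. For $t\ge t_n$ we have $q=o(1)$ uniformly and $nq(t)\ge\sigma s(t/T)$. For $t<t_n$ and large $n$ we have $nq\ge n^{3/4}/4\ge\sigma s(0)+2$. Also $2(1-\lambda)^2\ge\lambda^2-2$ for every real $\lambda$. Consequently, uniformly over all filters,

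$$\mathcal R(\lambda)\ge(1-o(1))\{TQ(\lambda(T\cdot),\sigma s)-2t_n\}.$$

Choose $\lambda\in\mathcal F_m(K)$ with $\mathcal R(\lambda)\le\rho_{m,n}(K)\mathcal R^*+1$. Then $\lambda(T\cdot)\in\mathcal F_m(K)$ satisfies the claimed inequality with $2\beta+o(1)$ in place of $\alpha$. None of the $o(1)$ terms depends on $m$ or $K$. ∎

### 4.3 Proof of Proposition 2 and Corollary 2

We bound a supremum by a high moment in a tensor power, an idea used by Barvinok [1]. The gain over [11] comes from the symmetry of an exponential sum in its $M$ terms.

Let $H$ be the linear span of $\{x^{\otimes N}:x\in DY\}$. Its dimension is at most that of the span of $\{y^{\otimes N}:y\in Y\}$. The latter equals the dimension of the space of functions on $Y$ spanned by the products $y_{l_1}\cdots y_{l_N}$.

Each such product is a polynomial in $(c_j,z_j)_{j\le M}$ that is invariant under permutations of the $M$ pairs. Its monomials $\prod_jc_j^{\alpha_j}z_j^{\beta_j}$ have $\sum\alpha_j=N$ and $\sum\beta_j\le N(N-1)$. Hence $\dim H$ is at most the number of orbits of such monomials. Every orbit has a member with $\beta_1\ge\dots\ge\beta_M$.

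There are at most $(2N)^M/M!$ choices of $\alpha$. For ordered $\beta$, the integers $\beta_j+M-j$ are distinct and nonnegative, and their sum is at most $2N^2-M$. So the number of ordered $\beta$ is at most $\binom{2N^2}{M}/M!\le(2N^2)^M/(M!)^2$. Using $M!\ge(M/e)^M$ and $N=64M$, we obtain

$$\dim H\le\frac{(4N^3)^M}{(M!)^3}\le(4e^3\,64^3)^M\le(4/3)^N. \tag{4}$$

For index tuples $I,J$ of length $N$, write $Z_I=\prod_{i\in I}Z_i$. Then $EZ_I\overline{Z_J}$ is $1$ if $J$ is a rearrangement of $I$, and $0$ otherwise. This symmetric matrix has row sums at most $N!$. Hence $E|\langle Z^{\otimes N},v\rangle|^2\le N!$ for every unit tensor $v$.

Let $W$ be the supremum of $|\langle Z,x\rangle|^2$ over unit vectors $x\in DY$, with $W=0$ if there are none. If $v_i$ is an orthonormal basis of $H$, then $W^N\le\sum_i|\langle Z^{\otimes N},v_i\rangle|^2$. Jensen's inequality, (4), and the bound $N!\le(N/2)^N$ for $N\ge6$ give

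$$EW\le(N!\dim H)^{1/N}\le2N/3.$$

The set $DY$ is closed under multiplication by complex numbers, and $|Z|^2=N$. Thus $\mathrm{dist}(Z,DY)^2=N-W$, which proves the proposition.

For Corollary 2, take $M=m$ and $D=\mathrm{diag}(\hat k(1),\dots,\hat k(N))$. The Fourier coefficients at $1,\dots,N$ of any combination of $m$ translates of $k$ form a vector in $DY$. Choose $Z$ with $\mathrm{dist}(Z,DY)^2\ge N/3$, and put

$$p(x)=(2N)^{-1/2}N^{-r}\sum_{l=1}^N2\,\mathrm{Re}(Z_{l-1}e^{ilx}).$$

It satisfies the norm constraint, and its squared distance from every such combination is at least $N^{-2r}/6$.

### 4.4 Proof of Theorem 1

Let $M=3m$, $N=64M$ and $\varepsilon=10^{-10}m^{-2}$. Suppose that $\rho_{m,n}(K)\le1+\varepsilon$. We derive a contradiction for $n\ge n_0(m)$.

*Step 1: a finite family of monotone filters.* Let $\Delta(v)=\min(v,1-v)_+$. For each value of the vector $Z$ in Proposition 2 put

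$$P(u)=\frac1{4N}\sum_{i=0}^{N-1}Z_i\,\Delta(Nu-i).$$

This function is continuous and vanishes outside $(0,1)$. It satisfies $|P'|\le1/4$ and $|P|\le1/(8N)$, so $|(e^{-u/2}P)'|<1/2$. Define

$$w_0(t)=\tfrac12\min\{1,(1-\log t)_+\},$$
$$w_1(t)=w_0(t)+t^{-1/2}\mathrm{Re}\,P(\log t),\qquad w_2(t)=w_0(t)+t^{-1/2}\mathrm{Im}\,P(\log t).$$

These functions are nonincreasing, take values in $[0,1/2]$, and vanish for $t\ge e$. As $Z$ varies they form a finite family depending only on $m$.

Apply Lemma 1 to $s=w/(1-w)$ for each $w$ in this family, with $\sigma=1$ and $\alpha=\varepsilon/2$. By (3), for $n\ge n_0(m)$, each $w$ is within squared $L^2$ distance $\varepsilon e/2+\varepsilon/2\le2\varepsilon$ of a member of $\mathcal F_m(K)$.

*Step 2: dilations become translations.* The map $Uw(u)=e^{u/2}w(e^u)$ is an isometry from $L^2(0,\infty)$ onto $L^2(\mathbb R)$. It takes dilations of $\kappa$ to multiples of translates of $k=U\kappa$. Moreover,

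$$P=Uw_1+iUw_2-(1+i)Uw_0.$$

So for every $Z$ there is a function $V=\sum_{j=1}^Mb_jk(\cdot-v_j)$, with complex $b_j$ and real $v_j$, such that

$$\|P-V\|_2^2\le(2+\sqrt2)^2\,2\varepsilon\le24\varepsilon. \tag{5}$$

*Step 3: frequencies in arithmetic progression.* Write $\hat P(\xi)=\int e^{i\xi u}P(u)\,du$. For $\xi\in[0,2\pi)$ and $0\le l<N$ put $\xi_l=\xi+2\pi l$. Then

$$\hat P(\xi_l)=\frac{\hat\Delta(\xi_l/N)}{4N^2}(\Phi_\xi Z)_l,\qquad\hat V(\xi_l)=\hat k(\xi_l)\sum_{j=1}^M(b_je^{i\xi v_j})(e^{2\pi iv_j})^l.$$

Here $\Phi_\xi$ has entries $\exp(\mathrm i\,\xi_l\,j/N)$, $0\le l,j<N$, so it is $\sqrt N$ times a unitary matrix. Also

$$|\hat\Delta(y)|=\frac14\Big(\frac{\sin(y/4)}{y/4}\Big)^2\ge\pi^{-2},\qquad0\le y\le2\pi.$$

Put $D_\xi=4N^2\Phi_\xi^{-1}\mathrm{diag}\big(\hat k(\xi_l)/\hat\Delta(\xi_l/N)\big)$. This matrix is defined for almost every $\xi$, and it depends on neither $Z$ nor $V$. Plancherel's identity, restricted to $[0,2\pi N)$, gives

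$$\|P-V\|_2^2\ge\frac1{16\pi^4N^3}\cdot\frac1{2\pi}\int_0^{2\pi}\mathrm{dist}(Z,D_\xi Y)^2\,d\xi.$$

The integrand is measurable, since the distance is an infimum over a countable dense subset of $Y$. By Proposition 2, the right side has expectation at least $1/(48\pi^4N^2)$. With (5) and $N=192m$, this gives

$$\varepsilon\ge\frac1{1152\,\pi^4\,192^2\,m^2}>10^{-10}m^{-2},$$

a contradiction.

### 4.5 Proof of Theorem 2 and Corollary 1

Take a grid $0=p_0<\dots<p_m=1$ with cell midpoints $u_j$, and let

$$\lambda(t)=\sum_{j=1}^m(p_j-p_{j-1})I(t<\tau_{u_j}).$$

This filter belongs to $\mathcal F_m(S)$. By (2),

$$\mathcal R(\lambda)=2\sum_{j=1}^m(p_j-p_{j-1})\psi(u_j),$$

which is the midpoint rule for $\mathcal R^*=2\int\psi$.

The concave function $\psi$ is the sum of a nonnegative affine function and a mixture, with respect to the measure $-\psi''$, of the functions $u\mapsto\min(u,w)-uw$, $0<w<1$. The midpoint rule is exact for the affine part. The function indexed by $w$ has integral $w(1-w)/2$, and the rule overestimates it by $\min_j(w-p_j)^2/2$. Hence, for a deterministic or random grid,

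$$\frac{E\,\mathcal R(\lambda)}{\mathcal R^*}\le1+\sup_{0<w<1}E\min_j\frac{(w-p_j)^2}{w(1-w)}. \tag{6}$$

We write $w=(1-\cos\theta)/2$ and call $\theta\in[0,\pi]$ the angle of $w$.

(a) Take

$$p_j=\frac12\Big(1-\frac{\cos((2j+1)\delta)}{\cos\delta}\Big),\qquad0\le j\le m.$$

The increments and midpoints are the $a_j$ and $u_j$ of the theorem. For $\theta\in[2j\delta,(2j+2)\delta]$,

$$\cos(\theta+\delta)\le\cos((2j+1)\delta)\le\cos(\theta-\delta).$$

This is equivalent to $(w-p_j)^2\le w(1-w)\tan^2\delta$. The intervals cover $[0,\pi]$, so (6) gives the bound $\sec^2\delta$.

For the Fejér kernel we use the trapezoid, as in [13]. The two-bandwidth filter

$$\frac{r(1-t)_+-(1-rt)_+}{r-1}$$

converges to $I(t<1)$ in $L^2$ as $r\downarrow1$. Since $\mathcal R$ is continuous on $L^2$, we get $\rho_{2m,n}(F)\le\rho_{m,n}(S)$.

(b) This is a high-resolution quantization argument; see [7]. If $p$ has angle $\theta+x$, then

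$$\frac{(w-p)^2}{w(1-w)}=\{\sin x+(1-\cos x)\cot\theta\}^2\le x^2\big(1+\tfrac12|x\cot\theta|\big)^2. \tag{7}$$

For the upper bound, let $k$ be a large integer. Use the angles in $[0,\pi]$ from a uniformly shifted lattice of spacing $\pi/k$. Add the multiples of $1/(2k)$ in $[0,k^{-1/2}]$ and their reflections about $\pi/2$. The grid has $k+O(\sqrt k)$ cells.

If $k^{-1/2}\le\theta\le\pi-k^{-1/2}$, the displacement $x$ to the nearest lattice point is uniform on $[-\pi/(2k),\pi/(2k)]$. The expectation of (7) is then at most $(1+o(1))\pi^2/(12k^2)$, uniformly in $\theta$. For the remaining $\theta$, round toward the nearer endpoint. Then $|x|\le1/(2k)$ and $|x\cot\theta|\le1$, so (7) is at most $9/(16k^2)<\pi^2/(12k^2)$. Now (6) gives the upper bound, uniformly in $f$ and $n$.

For the lower bound, fix $\gamma\in(0,\pi/2)$ and put $\ell=\pi-2\gamma$. Let $w(t)$ decrease so that its angle runs from $\pi-\gamma$ to $\gamma$ with $w\,dt=-d\theta$, and let $w=0$ afterwards. Then $s=w/(1-w)$ satisfies the assumptions of Lemma 1, and $Q^*(s)=\ell$.

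A filter in $\mathcal F_m(S)$ takes at most $m+1$ values. Move each value to the nearest point with angle in $[\gamma,\pi-\gamma]$, and let $d(\theta)$ be the distance from $\theta$ to the resulting angles. On this range, the left side of (7) is at least $x^2\sin^2\gamma$, and it equals $x^2(1+O(|x|))$ uniformly. So (3) gives, as $m\to\infty$,

$$Q(\lambda,s)-Q^*(s)\ge(1-o(1))\int_\gamma^{\pi-\gamma}\min\Big\{d(\theta)^2,\frac{\sin^2\gamma}m\Big\}\,d\theta.$$

The set $\{d\le y\}$ has measure at most $2(m+1)y$. For large $m$, the integral is therefore at least $\ell^3/(12(m+1)^2)$. Lemma 1 with $\sigma=1$ and $\alpha\downarrow0$ yields

$$\sup_n\rho_{m,n}(S)\ge1+(1-o(1))\frac{\ell^2}{12m^2}.$$

Letting $\gamma\downarrow0$ proves (b).

For Corollary 1, note that $\arctan\sqrt\varepsilon\ge\pi\sqrt\varepsilon/4$. So (a) gives the ratio $1+\varepsilon$ with $m=\lceil2\varepsilon^{-1/2}\rceil-1$. The last assertion follows by applying Theorem 1 to the finitely many $m<(c_0/\varepsilon)^{1/2}$.

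### 4.6 Proof of Theorem 3: the upper bound

The following cutoff is a standard construction with a generalized Jackson kernel.

**Lemma 2** *Let $0<\delta\le1$ and $0<\eta\le1/2$. There are an integer $d\le C\delta^{-1}\log(1/\eta)$ and functions $\chi_x\in\mathrm{span}\{e^{-jt^2}:1\le j\le d\}$, depending continuously on $x\in[0,1]$, such that $0\le\chi_x\le1$ and*

$$\chi_x(t)\ge1-\eta\quad(0\le t\le x),\qquad\chi_x(t)\le\eta e^{-t^2}\quad(t\ge x+\delta).$$

*Proof.* Put $y=e^{-t^2}$ and define $\theta(t)\in[0,\pi)$ by $\cos\theta=2y-1$. Then $\theta'(t)=2t/\sqrt{e^{t^2}-1}\ge1/2$ on $(0,2]$. Hence $\theta(x+\delta)-\theta(x)\ge\delta/2$.

Let $b=\lceil40/\delta\rceil$ and $l\ge1$. Consider the probability density on $[-\pi,\pi]$ proportional to

$$\Big(\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\Big)^{2l}.$$

The ratio in parentheses is at least $2/\pi$ for $|\theta|\le\pi/b$, and its modulus is at most $\pi/(b|\theta|)$ everywhere. So the mass outside $[-\delta/4,\delta/4]$ is at most $(10/\pi)(\pi^2/20)^{2l}\le4^{1-l}$.

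Convolve this density on the circle with the indicator of the arc $|\theta|\le\theta(x)+\delta/4$. The result is an even trigonometric polynomial, and hence a polynomial in $y$, of degree at most $lb$. It takes values in $[0,1]$, is at least $1-4^{1-l}$ for $t\le x$, and is at most $4^{1-l}$ for $t\ge x+\delta$.

Multiply it by $1-(1-y)^l$. This factor removes the constant term, is at most $ly$, and is at least $1-(2/3)^l$ for $t\le1$. A choice $l\le C\log(1/\eta)$ gives the lemma. ∎

Let $\varepsilon\le1/2$, $n\ge1/\varepsilon$ and $\eta=n^{-2}$. The problem is invariant under rescaling of $f$, so assume $\mathcal R^*=1/19$. By Proposition 1, $\int q\le1$ and $\int_0^1\tau_u\,du\le1$. Therefore $\tau_u\le1/u$.

For $\varepsilon<u<1$, let $k_u$ be the least integer $k\ge0$ with $\tau_u\le2^k$. Then $2^{k_u}\le2/u\le2/\varepsilon$. For each such $k$, let $\chi^{(k)}_x$ be given by Lemma 2 with $\delta=\varepsilon2^{k/2}\le1$. Define

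$$\lambda(t)=\frac1{1-\varepsilon}\int_\varepsilon^1\chi^{(k_u)}_{\tau_u/2^{k_u}}(t/2^{k_u})\,du.$$

This filter belongs to $\mathcal F_m(G)$ with

$$m\le C\sum_{k\ge0}\varepsilon^{-1}2^{-k/2}\log n\le C\varepsilon^{-1}\log n.$$

Put $\tau_u'=\tau_u+\varepsilon2^{3k_u/2}$, which is nonincreasing in $u$. Let $\lambda_1$ and $\lambda_2$ be the averages over $u\in(\varepsilon,1)$ of $I(t<\tau_u)$ and $I(t<\tau'_u)$, respectively. Then

$$0\le\lambda\le1,\qquad\lambda_1-\eta\le\lambda\le\lambda_2+\eta e^{-(\varepsilon t/2)^2}.$$

Since $\lambda_1=(\lambda^*-\varepsilon)_+/(1-\varepsilon)$, we have $\lambda_1\le\lambda^*$ and $1-\lambda_1\le(1-\lambda^*)/(1-\varepsilon)$. Also $\lambda_2\ge\lambda_1$, and

$$\int_0^\infty(\lambda_2^2-\lambda_1^2)\,dt\le\frac2{1-\varepsilon}\int_\varepsilon^1u\,\varepsilon(2/u)^{3/2}\,du\le23\varepsilon.$$

Write $\mathcal B=\int nq(1-\lambda^*)^2$ and $\mathcal V=\int(1-q)\lambda^{*2}$, so that $\mathcal B+\mathcal V=1/19$. Minkowski's inequality gives

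$$\mathcal R(\lambda)\le\Big(\frac{\sqrt{\mathcal B}}{1-\varepsilon}+\eta\sqrt n\Big)^2+\Big(\sqrt{\mathcal V+23\varepsilon}+\eta\sqrt{2/\varepsilon}\Big)^2.$$

Both terms containing $\eta$ are at most $\varepsilon$. Hence $\mathcal R(\lambda)\le(1+C\varepsilon)\mathcal R^*$. Dividing $\varepsilon$ by a large absolute constant proves the upper bound.

### 4.7 Proof of Theorem 3: the lower bound

We first bound an exponential sum off the real axis, uniformly in its exponents. The use of a Blaschke product in a contour integral follows Newman [12].

**Lemma 3** *Let $E(z)=\sum_{j=1}^ma_je^{-b_jz}$ with $b_j>0$, and let $0<\gamma\le\pi/6$. For $z\ne0$ with $|\arg z|\le\gamma/2$,*

$$|E(z)|\le\frac{Ce^{2m\gamma}}{\gamma\sqrt{|z|}}\,\|E\|_{L^2(0,\infty)}.$$

*Proof.* We may assume that the $b_j$ are distinct. Put

$$L(\zeta)=\sum_j\frac{a_j}{\zeta+b_j},\qquad\Pi(\zeta)=\prod_j\frac{\zeta-b_j}{\zeta+b_j}.$$

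The rational function $L/\Pi$ vanishes at infinity and has no poles in the closed left half-plane. On the imaginary axis it has the same modulus as $L$, the Laplace transform of $E$. Cauchy's formula, the Cauchy–Schwarz inequality and Plancherel's identity give

$$|L(\zeta)|\le\frac{|\Pi(\zeta)|\,\|E\|_2}{\sqrt{2|\mathrm{Re}\,\zeta|}},\qquad\mathrm{Re}\,\zeta<0.$$

On the rays $\zeta=ye^{\pm i(\pi/2+\gamma)}$, $y>0$, we have

$$|\Pi(\zeta)|\le\Big(\frac{1+\sin\gamma}{1-\sin\gamma}\Big)^{m/2}\le e^{2m\gamma},\qquad|e^{\zeta z}|\le e^{-y|z|\sin(\gamma/2)}.$$

By the residue theorem, $E(z)$ is the integral of $L(\zeta)e^{\zeta z}/(2\pi i)$ along these two rays. Integrating the bounds over $y$ proves the lemma. ∎

Suppose $\rho_{m,n}(G)\le1+\varepsilon$, where $\varepsilon\le1$ is fixed and $n$ is large. Apply Lemma 1 with $s=I(t\le1)$, $\sigma=\sqrt n$ and $\alpha=\varepsilon$. It gives $\lambda\in\mathcal F_m(G)$ with

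$$\sqrt n\int_0^1(1-\lambda)^2+\int_0^\infty\lambda^2\le1+2\varepsilon.$$

Thus $\|\lambda\|_2\le2$ and $\|1-\lambda\|_{L^2(0,1)}\le2n^{-1/4}$. It follows that

$$\int_1^\infty\lambda^2\le2\varepsilon+4n^{-1/4}\le3\varepsilon.$$

So $|\lambda(t)|\le1/2$ at some point of $[1,1+12\varepsilon]$.

Put $\delta=\log(1+12\varepsilon)$ and $J(v)=1-\lambda(e^{\delta v})$. Then $\max_{[0,1]}|J|\ge1/2$. The function $E(z)=e^{-z}\lambda(\sqrt z)$ is an exponential sum with at most $m$ terms, and

$$\|E\|_2^2=\int_0^\infty2te^{-2t^2}\lambda(t)^2\,dt\le4.$$

Apply Lemma 3 with $\gamma=\delta/5<\pi/6$ and $z=e^{2\delta v}$. On the rectangle

$$\Omega=\{|\mathrm{Re}\,v|<2,\ |\mathrm{Im}\,v|<1/20\}$$

it gives $|J|\le\Lambda:=C_\varepsilon e^{5m\varepsilon}$, where we may assume $\Lambda\ge1$.

Let $\beta=\max_{[-1,0]}|J|$. Cauchy's estimate gives $|J'|\le20\Lambda$ on $[-1,0]$. So $|J|\ge\beta/2$ on a subinterval of length $\beta/(40\Lambda)$, and

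$$\frac{\beta^3}{160\Lambda}\le\int_{-1}^0|J|^2\le C_\varepsilon n^{-1/2}.$$

The harmonic measure of the slit $[-1,0]$ in $\Omega\setminus[-1,0]$ is at least an absolute constant $\omega>0$ at all points of $(0,1]$. The two-constants theorem [14, section 4.3] states that $|J|\le\beta^\omega\Lambda^{1-\omega}$ at such points. Therefore

$$\tfrac12\le C_\varepsilon\Lambda\,n^{-\omega/6}.$$

Taking logarithms gives $5m\varepsilon\ge(\omega/6)\log n-C_\varepsilon$. For large $n$ this implies $m\ge(\omega/60)\,\varepsilon^{-1}\log n$, which completes the proof of Theorem 3.
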